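# THE COMMUNICATION COMPLEXITY OF DECENTRALIZED NONCONVEX OPTIMIZATION UNDER HEAVY-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local updates are meant to save communication, but existing guarantees under heavy-tailed noise do not show how much they can save over minibatching on a sparse network. We study $L$-smooth problems whose nonconvexity and Hessian dissimilarity are of order $\rho\le L$, under gradient noise with a bounded $p$-th moment, $p\in(1,2]$. For every connected graph and every local period, we determine the minimax number of communication rounds, up to polylogarithmic factors in the number of agents and an additive diameter term. The answer is governed by the growth of balls in the graph, and the lower bound covers all randomized protocols. On $m$-dimensional tori the bounds match up to constants, except at $p_m=(2m+2)/(2m+1)$, where a phase transition occurs. For $p<p_m$, linear speedup takes $\Theta(\rho\Delta D/\varepsilon^2)$ rounds, where $D$ is the diameter, $\Delta$ the initial gap, and $\varepsilon$ the target gradient norm. Thus $L$ disappears from the communication cost. Under finite variance the same task takes $\Theta(\sqrt{L\rho}\,\Delta D/\varepsilon^2)$ rounds. We also find the exponents in between.

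## 1 INTRODUCTION

In decentralized learning, agents alternate between sampling local gradients and exchanging messages with their neighbors. Ideally, $n$ agents would communicate rarely while each draws only a $1/n$ share of the necessary samples. Minibatching achieves this linear speedup, but pays for a network-wide average at every model update.

Anonymous (2027) study local updates under heavy-tailed noise. They identify the trade-off between bias and mean squared error (MSE) for a fixed batch, attain it with a corrected median-of-means estimator, and build the method CRAFT on it. They point out that their lower bound concerns estimation and not communication, and that their guarantee does not dominate methods with larger batches.

On a graph, the estimation trade-off becomes a communication constraint. Bias comes from rare samples. The rarer a sample is, the larger the part of the network that must be consulted to see it, and the later the answer arrives. This leads to our question: *given a graph, a moment index, and a local period, how many rounds does the best protocol need?*

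**Contributions.**

1. **A communication lower bound from ball growth.** We prove a lower bound for all randomized protocols on every connected graph. The hard instance interleaves rare events of many frequencies, so that each agent meets the scale at which its own neighborhood is weakest (Theorem 1).
2. **A matching fixed-batch method.** In RIPPLE (*Robust Interleaved Polls with Proximal Local Estimates*), one agent updates the model while balls of radii $2,4,8,\dots$ around it supply delayed bias corrections. It sends $O(1)$ vectors per edge and round on average (Theorem 2).
3. **A phase transition for linear speedup.** On rings and tori we find the rounds needed for linear speedup up to constants, for every noncritical $p$. Local updates remove the condition number $L/\rho$ entirely when $p<p_m$, lower its exponent when $p_m<p<2$, and gain nothing when $p=2$ (Corollary 1). On a ring the threshold is $4/3$.

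**Related work.** Under heavy-tailed noise, GT-NSGDm (Yu et al., 2026) and clipped decentralized SGD (Armacki et al., 2026) communicate at every update. DNSGD (Wang et al., 2026) uses large batches and accelerated gossip to obtain linear speedup in $\widetilde O(L\Delta\varepsilon^{-2}(1-\lambda)^{-1/2})$ rounds, where $1-\lambda$ is the spectral gap. Wu & Luo (2026) treat asynchronous workers. These results do not exploit $\rho<L$. When $\rho=L$, our bound reduces to that of minibatching on a spanning tree.

Under finite variance, Woodworth et al. (2021) show that the better of minibatch and single-machine methods is near-optimal for homogeneous convex problems with all-to-all communication; see also Fradin et al. (2025). Tyurin & Richtárik (2024) obtain graph-dependent time bounds under finite variance by routing gradients to a well-placed agent. RIPPLE also uses such an agent, but draws on all distances at once.

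Our lower bound combines the chains and random rotations of Carmon et al. (2020; 2021), the Bernoulli oracle of Arjevani et al. (2023), and the Lipschitz links of Woodworth et al. (2021). The upper bound uses stochastic acceleration and sliding (Lan, 2012; 2016), multilevel differences (Giles, 2008; Asi et al., 2021), elastic coupling (Zhang et al., 2015), and interleaving to absorb delays (Weinberger & Ordentlich, 2002).

## 2 PROBLEM SETTING

There are $n\ge2$ agents on a connected undirected graph of diameter $D$. Agent $i$ holds $f_i:\mathbb R^d\to\mathbb R$, and $f:=n^{-1}\sum_if_i$. The goal is a point $\widehat x$ with $\mathbb E\|\nabla f(\widehat x)\|\le\varepsilon$.

### 2.1 Assumptions

**Assumption 1** (Smoothness and initial gap)**.** *Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2** (Heavy-tailed stochastic gradients)**.** *A sample $g$ drawn by agent $i$ at $x$ has a law depending only on $(i,x)$, and is otherwise independent of all other randomness. For some $p\in(1,2]$ and $\sigma>0$,*
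$$\mathbb Eg=\nabla f_i(x),\qquad\mathbb E\|g-\nabla f_i(x)\|^p\le\sigma^p.$$

**Assumption 3** (Nonconvexity and dissimilarity)**.** *For some $\rho\in(0,L]$, the function $f+\frac\rho2\|\cdot\|^2$ is convex, and every $\nabla(f_i-f_j)$ is $2\rho$-Lipschitz.*

Assumption 3 is a version of the condition of Karimireddy et al. (2020). It follows from Assumption 1 when $\rho=L$, so it excludes no smooth problem. Local gradients may be arbitrarily far apart, and noise laws may be asymmetric and differ across agents.

### 2.2 Protocols and complexity

A protocol runs for $T$ rounds. In each round, every agent exchanges arbitrary messages with its neighbors and then makes at most $H$ sequential queries. A query returns a fixed batch of three samples. At the end, a prescribed agent outputs $\widehat x$. The protocol may know the graph and all parameters, and may use shared randomness.

Let $T^*$ be the least $T$ such that, in every dimension, some protocol succeeds on all instances. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants depending only on $p$, and also on $m$ in statements about $m$-dimensional tori. Define
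$$a:=\frac{p-1}{p},\qquad J:=\frac{\rho\Delta}{\varepsilon^2},\qquad S:=\Big(\frac\sigma\varepsilon\Big)^{1/a}.$$
Here $J$ counts proximal steps, and $S$ is the sample cost of estimating one gradient to accuracy $\varepsilon$.

## 3 A COMMUNICATION LOWER BOUND

Let $B_v(r)$ be the set of agents at distance less than $r$ from $v$, and let $V_v(r):=|B_v(r)|$. The *scales* are $\mathcal R:=\{1,2,4,\dots\}\cap[1,D]$. Define
$$\Gamma_v(r):=r\min\left\{\sqrt{\frac L\rho},\ \Big(\frac{S}{rHV_v(r)}\Big)^{2a}\right\},\qquad\Gamma:=\min_v\max_{r\in\mathcal R}\Gamma_v(r).\tag{1}$$
Let $D_*$ be the largest distance between two sets that each contain at least $n/4$ agents.

**Theorem 1** (Ball-growth lower bound)**.** *Suppose $J\ge2\cdot10^6$. Then*
$$T^*\gtrsim J\left(D_*+\frac{\sqrt{L/\rho}}{H}+\frac{S}{nH}\right).\tag{2}$$
*If $\Gamma\ge D$, then also*
$$T^*\gtrsim\frac{J\,\Gamma}{\log^3(2n)}.\tag{3}$$
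*On an $m$-dimensional torus with equal sides, (3) holds without the logarithmic factor.*

The proof is in Appendix A. Informally, one proximal step can hide $k\le\sqrt{L/\rho}$ successive directions, each signaled by a gradient of size $\varepsilon\sqrt k$. In $r$ rounds, agent $v$ hears about $O(rHV_v(r))$ new samples. These can miss a signal of size $\sigma(rHV_v(r))^{-a}$. As long as the signal is this small, each direction costs $r$ rounds, which gives $\Gamma_v(r)$.

## 4 RIPPLE: LOCAL UPDATES WITH DELAYED CORRECTIONS

**Corrected queries.** For a batch drawn by agent $i$ at $x$, let $R$ be its coordinatewise median and $U$ its mean. We use the estimator of Anonymous (2027), indexed by a number $M\ge1$:
$$Z_i^{M}(x):=R+\operatorname{clip}_\kappa(U-R),\qquad\kappa:=\sigma M^{1/p}.$$
Here $\operatorname{clip}_\kappa$ is the projection onto the ball of radius $\kappa$. Their argument, recalled in Appendix B, gives
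$$\|\mathbb EZ_i^M(x)-\nabla f_i(x)\|\le9\sigma M^{-a},\qquad\mathbb E\|Z_i^M(x)-\nabla f_i(x)\|^2\le24\sigma^2M^{1-2a}.\tag{4}$$

**Leader and polls.** The *leader* is an agent $v$ attaining the minimum in
$$\Gamma^+:=\min_v\Big(\sum_{r\in\mathcal R}\Gamma_v(r)^{1/3}\Big)^3,\qquad\text{so that}\qquad\Gamma\le\Gamma^+\le\log_2^3(2n)\,\Gamma.$$
Let $\bar r:=2\max\mathcal R$, so that $B_v(\bar r)$ contains every agent. Set
$$w_r:=(\Gamma_v(r)/\Gamma^+)^{1/3}\quad(r\in\mathcal R),\qquad w_{\bar r}:=1,\qquad h_r:=\lceil w_rrH\rceil,$$
$$M_r:=h_rV_v(r)\quad(r\in\mathcal R),\qquad M_{\bar r}:=\max\{h_{\bar r}n,\ 36^{1/a}S\}.$$
In a *poll* $G_r(x)$, the leader sends $x$ down a breadth-first tree. Each $i\in B_v(r)$ computes $h_r$ fresh copies of $Z_i^{M_r}(x)$, and the average of all copies returns along the tree. By (4), $G_r(x)$ estimates the average gradient over $B_v(r)$ with MSE at most
$$e_r^2:=105\,\sigma^2M_r^{1-2a}/(h_rV_v(r)).\tag{5}$$

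**Active scales.** Let $r_0$ be the least $r\in\mathcal R$ with $(S/(rHV_v(r)))^{2a}\le\sqrt{L/\rho}$, or $\bar r$ if there is none. The active scales are $r_0,2r_0,\dots,\bar r$. For a sufficiently large constant $C_p$, let $t$ be the least multiple of $\bar r$ with
$$t\ge C_p\left(D+\frac{\sqrt{L/\rho}}H+\frac S{nH}+\Gamma^+\right).\tag{6}$$
If $r_0=1$, the leader takes $K:=Ht$ local steps, each using one query $G^\circ:=Z_v^{M_1}$. Otherwise it takes $K:=t/r_0$ steps, each using a poll $G^\circ:=G_{r_0}$.

For each active $r>r_0$, the steps are divided into blocks of length $b_r:=Kr/t$. Put $\alpha_k:=k/K$, $A_k:=\sum_{j\le k}\alpha_j$, $\eta:=10^{-4}$, and
$$\eta_r:=\sqrt{\frac rt}\Big(1+\frac{e_r+e_{r/2}}\varepsilon\Big),\qquad\beta_r:=\frac{\nu\eta_rt}{r},\qquad\beta_0:=\eta K\nu.$$

**Algorithm 1** One proximal call

*Require:* a point $x^\circ$, a number $\nu\ge\rho$, and a known quadratic $\chi$ with Hessian $\rho I$. The target is $\Phi:=f+\chi+\frac\nu2\|\cdot-x^\circ\|^2$.

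1. Set $Y_r\leftarrow G_r(x^\circ)$ for all active $r$. Set $y_0,z_0,c_{r,1},c_{r,2}\leftarrow x^\circ$.
2. For $k=1,\dots,K$:
   - $x_k\leftarrow(A_{k-1}y_{k-1}+\alpha_kz_{k-1})/A_k$.
   - $\widehat g_k\leftarrow\nabla\chi(x_k)+G^\circ(x_k)-Y_{r_0}+Y_{\bar r}$.
   - Let $z_k$ minimize
   $$\alpha_k\langle\widehat g_k,z\rangle+\frac{\alpha_k\nu}2\|z-x^\circ\|^2+\frac{\beta_0}2\|z-z_{k-1}\|^2+\sum_{r>r_0}\frac{\beta_r}2\|z-c_{r,\lceil k/b_r\rceil}\|^2.$$
   - $y_k\leftarrow(A_{k-1}y_{k-1}+\alpha_kz_k)/A_k$.
   - For each $r>r_0$ whose $q$-th block ends at $k$, draw $j$ uniformly from that block and launch two polls at $x_j$. They return during block $q+1$. Then set
   $$c_{r,q+2}\leftarrow z_j-\frac{\alpha_j}{\beta_r}\big(G_r(x_j)-Y_r-G_{r/2}(x_j)+Y_{r/2}\big).$$
3. Return $y_K$.

Scale $r$ corrects the bias of scale $r/2$ through its own centers $c_{r,q}$. The errors of different scales therefore add rather than compound. The vectors $Y_r$ cancel differences between local gradients, as in gradient tracking.

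**Outer loop.** Starting from $x^0=0$, RIPPLE obtains $x^{j+1}$ by applying Algorithm 1 to $f+\rho\|\cdot-x^j\|^2$ from $x^j$, for $0\le j<\lceil J\rceil$. This is an inexact proximal point method (Davis & Grimmer, 2019).

It then draws $\widetilde x_0$ uniformly from $x^0,\dots,x^{\lceil J\rceil-1}$ and refines it by recursive regularization (Allen-Zhu, 2018). Let $\ell:=\lceil\log_2(2L/\rho)\rceil$, $\nu_j:=2^j\rho$, and
$$\Phi_0:=f+\rho\|\cdot-\widetilde x_0\|^2,\qquad\Phi_{j+1}:=\Phi_j+\frac{\nu_j}2\|\cdot-\widetilde x_{j+1}\|^2.$$
Here $\widetilde x_{j+1}$ is the output of Algorithm 1 for $\Phi_j$, started at $\widetilde x_j$, with $\nu=\nu_j$ and with $\varepsilon/\ell$ in place of $\varepsilon$. The point $\widehat x:=\widetilde x_\ell$ is broadcast to all agents.

## 5 CONVERGENCE AND COMMUNICATION COMPLEXITY

**Theorem 2** (Matching upper bound)**.** *Suppose $J\ge\ell^{1+1/a}$. On every connected graph, RIPPLE run with $\varepsilon/39$ in place of $\varepsilon$ achieves $\mathbb E\|\nabla f(\widehat x)\|\le\varepsilon$ in*
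$$T\lesssim J\left(D+\frac{\sqrt{L/\rho}}H+\frac S{nH}+\Gamma^+\right)\tag{7}$$
*rounds. It sends $O(T)$ vectors over each edge.*

See Appendix C for the proof. Theorems 1 and 2 determine $T^*+JD$ on every graph, up to a factor polylogarithmic in $n$. They determine $T^*$ itself to the same precision whenever $\Gamma\ge D$ or $D/D_*$ is polylogarithmic. The latter condition covers grids, hypercubes, expanders, and complete graphs.

By (2), every successful protocol has total query budget $nHT\gtrsim JS$. We say it has *linear speedup with constant $A$* if $nHT\le AJS$.

**Corollary 1** (Phase transition on tori)**.** *Consider an $m$-dimensional torus with equal sides, so that $D\asymp n^{1/m}$. Let $p\ne p_m:=(2m+2)/(2m+1)$, and let $\varepsilon$ be sufficiently small. For every $H$,*
$$T^*\asymp J\left(D+\frac{\sqrt{L/\rho}}H+\frac S{nH}+\Gamma\right).\tag{8}$$
*Put $\gamma:=2(p-1)/(2-p)$ for $p<2$, and fix a sufficiently large $A$. Over all choices of $H$, the least number of rounds compatible with linear speedup is*
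$$\frac{\rho\Delta}{\varepsilon^2}\times\begin{cases}D,&1<p<p_m,\\[2pt]\min\Big\{n^\gamma,\ D\,(L/\rho)^{\frac12\left(1-\frac1{m\gamma}\right)}\Big\},&p_m<p<2,\\[2pt]D\sqrt{L/\rho},&p=2\text{ and }n\ge n_0(A,m),\end{cases}\tag{9}$$
*up to constants depending on $p,m,A$.*

The proof is in Appendix D. In the first regime, an entire ill-conditioned stochastic proximal step takes the same order of rounds as one network-wide average.

Table 1: Costs on an $m$-dimensional torus. The CRAFT row shows only the dependence on $\varepsilon$.

| Method | Total samples | Communication rounds |
|---|---|---|
| CRAFT (Anonymous, 2027) | $O(\varepsilon^{-(3p-2)/(p-1)})$ | $O(\varepsilon^{-(5p-4)/(2(p-1))})$ |
| DNSGD (Wang et al., 2026) | $O(L\Delta S/\varepsilon^2)$ | $\widetilde O(L\Delta D/\varepsilon^2)$ |
| RIPPLE, $p<p_m$ | $\Theta(\rho\Delta S/\varepsilon^2)$ | $\Theta(\rho\Delta D/\varepsilon^2)$ |

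**Comparison with related guarantees.** Part of the gain in Table 1 comes from using $\rho$ at all. Accelerated minibatching, which is Algorithm 1 with $r_0=\bar r$, already reaches $O(\sqrt{L\rho}\,\Delta D/\varepsilon^2)$ rounds. Corollary 1 shows that this is optimal under finite variance, and polynomially suboptimal in $L/\rho$ for every noncritical $p<2$. Heavy tails do not make the problem easier overall, since they raise the necessary sample count $JS$. They allow those samples to be used with less coordination.

## 6 DISCUSSION AND CONCLUSION

Under heavy-tailed noise, the value of local updates depends on how fast neighborhoods grow relative to how fast rare samples lose importance. Several limitations remain. RIPPLE needs the problem parameters and a spanning tree, which is more than gossip methods require. Unlike CRAFT, it uses independence across agents. The lower bounds are for high dimension. We have not closed the logarithmic gaps on general graphs or at $p=p_m$, and have not shown that the term $JD$ is necessary when $\Gamma<D$ and $D_*\ll D$. Separate parameters for nonconvexity and dissimilarity are also left open.

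## A COMMUNICATION LOWER BOUND

### A.1 A chain with unequal masses

Fix *masses* $\omega_1,\dots,\omega_N\in(0,1]$, with neighboring masses within a factor of two. Write $\omega(I):=\sum_{j\in I}\omega_j$, $\Omega:=\omega([1,N])$, and $\omega_{\min}:=\min_j\omega_j$. For orthonormal $u_1,\dots,u_N\in\mathbb R^d$ and a small $\tau>0$, define
$$\xi_0:=2,\qquad\xi_j:=\frac{\langle u_j,x\rangle}{\sqrt{\omega_j}},\qquad\theta:=\tau\sqrt{1+\|x\|^2}.$$
The *links* are
$$\Lambda_j(x):=\varphi_j(\xi_{j-1}-\xi_j-\theta),\qquad\varphi_j(s):=\int_0^s\min\{1,z_+/\omega_j\}\,dz.$$
Let $\psi_+(s):=\max\{0,\min\{s,1,3-s\}\}$, $\psi_-(s):=\min\{1,(-s)_+\}$, and $\psi:=\psi_++\psi_-$. Thus $\psi\ge0$, and $\psi=1$ on $(-\infty,-1]\cup[1,2]$. The *potential* is
$$P(s,\theta):=-\int_0^{s-\theta}\psi_+-\int_0^{s+\theta}\psi_-.$$
It satisfies $P\ge-2$, and both $P$ and its gradient vanish when $|s|\le\theta$. Given weights $c_{ij}\in[0,4]$ with $n^{-1}\sum_ic_{ij}=1$, set
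$$F_i(x):=\sum_jc_{ij}\Lambda_j(x)+\sum_j\omega_jP(\xi_j,\theta)+\frac{10^{-4}}2\|x\|^2,\qquad F:=\frac1n\sum_iF_i.$$

**Lemma 1** (Properties of the chain)**.** *If $\tau$ is small enough, depending only on the masses, then:*

1. *Each $F_i$ is $20/\omega_{\min}^2$-smooth, $F+\frac32\|\cdot\|^2$ is convex, $F(0)-\inf F\le2+2\Omega$, and $\|\nabla\Lambda_j\|\le2/\sqrt{\omega_j}$.*
2. *If $|\xi_N|\le\theta/2$, then $\|\nabla F(x)\|\ge1/40$.*

*Proof.* Constants in $O(\tau)$ may depend on the masses, but not on $d$.

*Part 1.* As functions of $(\xi,\theta)$, the links and potentials have bounded Lipschitz derivatives. Also $\|\nabla\theta\|,\|\nabla^2\theta\|\le\tau$. Hence the dependence through $\theta$ changes smoothness constants by $O(\tau)$. For fixed $\theta$, the weighted sum of links is $16/\omega_{\min}^2$-smooth and the sum of potentials is $2$-smooth. This proves smoothness.

The function $\varphi_j(s-\theta)+\theta$ is jointly convex and nondecreasing in $\theta$, and $\theta$ is convex in $x$. So $\Lambda_j+\theta$ is convex, and the links add only $O(\tau)$ negative curvature. Next, $F(0)\le2$ and $F\ge-2\Omega$. Finally, $\|\nabla\Lambda_j\|\le\sqrt{3/\omega_j}+\tau$.

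*Part 2.* The links and potentials have bounded gradients, uniformly in $\tau\le1$. The quadratic term therefore gives $\|\nabla F\|\ge1$ outside a ball whose radius depends only on the masses. Inside this ball $\theta=O(\tau)$, so $\xi_N<1$. Put
$$s_j:=\varphi_j'(\xi_{j-1}-\xi_j)\in[0,1],\qquad s_{N+1}:=0,\qquad b_j:=s_j-s_{j+1}+\omega_j\psi(\xi_j).$$
Then
$$-\sqrt{\omega_j}\,\langle\nabla F(x),u_j\rangle=b_j-10^{-4}\omega_j\xi_j+O(\tau).\tag{10}$$
Let $k\in[0,N)$ be the last index with $\xi_k\ge2$. We claim that some interval $I\subseteq(k,N]$ has $\omega(I)\le21$ and $\sum_Ib_j\ge1/6$. Suppose not.

First, every interval in $(k,N]$ on which $\psi(\xi_j)=1$ has mass less than $2$. Otherwise it contains a subinterval of mass in $[2,3)$, on which $\sum b_j\ge1$.

Let $k'$ be the first index after $k$ with $\xi_{k'}<1$. The coordinates strictly between $k$ and $k'$ lie in $[1,2)$, so $\omega((k,k'])<3$. Since $\xi_k-\xi_{k'}>1$, some $i\in(k,k']$ has $s_i>1/3$.

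Whenever $\omega([i,j])\le21$, we have $s_i-s_{j+1}\le\sum_{l=i}^jb_l<1/6$, and hence $s_{j+1}>1/6$. As $s_{N+1}=0$, there is a first $j^*\le N$ with $\omega([i,j^*])>21$. For $i<l\le j^*$, the bounds on the slopes give $\xi_l<2-\omega((i,l])/6$. Thus $\xi_l<-1$ once $\omega((i,l])\ge18$. Since $\omega((i,j^*])>20$, these indices form an interval of mass greater than $2$ on which $\psi=1$. This contradiction proves the claim.

Sum (10) over $I$, where $\xi_j<2$. The sum is at least $1/6-42\cdot10^{-4}-O(\tau)\ge1/7$. By Cauchy–Schwarz, $\|\nabla F(x)\|\ge1/(7\sqrt{21})>1/40$. □

### A.2 The oracle and the spread of information

Let $J_0:=10^{-6}J\ge2$, and rescale:
$$f_i(x):=\frac{20(100\varepsilon)^2}{\rho}\,F_i\Big(\frac{\rho x}{2000\,\varepsilon}\Big).$$
This multiplies gradients by $100\varepsilon$ and curvature by $\rho/20$. By Lemma 1, Assumptions 1 and 3 hold provided
$$\omega_{\min}\ge\sqrt{\rho/L},\qquad\Omega\le J_0,\qquad\text{and either all }c_{ij}=1\text{ or all }\omega_j=1.\tag{11}$$

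We describe the oracle in unscaled coordinates. Let $j$ be the largest index in $[1,N]$ with $|\xi_j|>\theta/2$, or $0$ if there is none. Links beyond $j+1$ and potentials beyond $j$ have zero gradient. Hence
$$\nabla F_i=\nabla F_i^{\le j}+c_{i,j+1}\nabla\Lambda_{j+1},$$
where $F_i^{\le j}$ omits all links and potentials beyond $j$, and the last term is absent if $j=N$. Each sample draws a uniform coin $\zeta\in[0,1]$ and returns
$$\nabla F_i^{\le j}(x)+\frac{\mathbf 1\{\zeta\le\pi_{j+1}\}}{\pi_{j+1}}\,c_{i,j+1}\nabla\Lambda_{j+1}(x).\tag{12}$$
The *exact* oracle has all $\pi_j=1$. The *noisy* oracle is used only when all $c_{ij}=1$, and has
$$\pi_j:=\min\big\{1,\ 400^{1/a}\omega_j^{-1/(2a)}/S\big\}.\tag{13}$$
It is unbiased. The scaled noise from link $j$ vanishes if $\pi_j=1$. Otherwise its $L^p$ norm is at most $100\varepsilon\cdot2\omega_j^{-1/2}\cdot2\pi_j^{-a}=\sigma$. So Assumption 2 holds.

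We may assume that every agent draws all $3H$ samples in each round. We even allow a separate query point for each sample. Give each agent a *level*, initially $0$. At an exchange, it takes the maximum of its own and its neighbors' levels. Agent $i$ moves from level $k<N$ to $k+1$ when it draws a coin $\zeta\le\pi_{k+1}$ and $c_{i,k+1}>0$. Levels depend only on the coins.

**Lemma 2** (Reaching the end is necessary)**.** *Assume (11), and let $d$ be sufficiently large. If a $T$-round protocol succeeds on all instances, then its output agent reaches level $N$ with probability greater than $1/4$.*

*Proof.* Draw the frame $(u_j)$ uniformly at random. Consider a modified run in which an agent at level $k$ is answered by (12), with $j$ chosen only among indices at most $k$. Condition on the coins and the protocol's randomness. By induction, everything known to an agent at level $k$ is a function of $u_1,\dots,u_k$.

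Let $x$ be a query or output at level $k$, and let $l>k$. Given $u_1,\dots,u_k$, the vector $u_l$ is uniform on the unit sphere of their orthogonal complement. Markov's inequality gives
$$\Pr(|\xi_l|>\theta/2)\le\frac4{\omega_{\min}\tau^2(d-N)}.$$
For large $d$, none of these at most $N(3nHT+1)$ events occurs, with probability at least $3/4$. In that case the modified and true runs coincide.

Suppose level $N$ is reached with probability at most $1/4$. Then the true output satisfies $|\xi_N|\le\theta/2$ with probability at least $1/2$. By Lemma 1, $\mathbb E\|\nabla f(\widehat x)\|\ge100\varepsilon/80>\varepsilon$ for some fixed frame, a contradiction. □

### A.3 Proof of Theorem 1

Suppose $T$ rounds suffice. Unless stated otherwise, all $c_{ij}=1$.

*Step 1: the terms in (2).* With the exact oracle, take $\omega_j\equiv\sqrt{\rho/L}$ and $N=\lfloor J_0\sqrt{L/\rho}\rfloor$. Levels are at most $3HT$, so $3HT\ge N$.

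With the noisy oracle, take $\omega_j\equiv1$ and $N=\lfloor J_0\rfloor$. Levels are at most the total number of coins below $\pi_1$. Lemma 2 and Markov's inequality give $3nHT\pi_1\ge N/4$, so $T\gtrsim JS/(nH)$.

With the same masses and the exact oracle, split the chain as in Lu & De Sa (2021). Take the two sets defining $D_*$. Assign odd links to one and even links to the other, with weight $n$ divided by the size of the set. Each new level must cross between the sets before the next can be created. Hence $T\ge(N-1)D_*$.

*Step 2: $T\ge D/2$.* Some agent is at distance at least $D/2$ from the output agent. Give every agent the function $\frac L2\|x\|^2$, and give this agent the additional term $\pm n\sqrt{2L\Delta}\,x_1$. Both instances are admissible, and their global gradients differ everywhere by $2\sqrt{2L\Delta}>2\varepsilon$. If $T<D/2$, the output does not depend on the sign, so one instance fails.

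*Step 3: interleaving the scales.* Assume $\Gamma\ge D$. For each agent $v$, choose $r_v\in\mathcal R$ with $\Gamma_v(r_v)\ge\Gamma$, and put $r_-:=\min_vr_v$. A *link of scale $r$* has mass $r/\Gamma$. By (1), this mass lies in $[\sqrt{\rho/L},1]$ for all scales $r\ge r_-$. Use the noisy oracle, and let $\pi(r)$ be the probability (13) for such a link. Again by (1),
$$\pi(r_v)\le\frac{400^{1/a}}{r_vHV_v(r_v)}.\tag{14}$$

Build the chain from *cells*. Cell $q$ consists of links of scales
$$r_-,\ 2r_-,\ \dots,\ r,\ \dots,\ 2r_-,\ r_-,$$
where $r\ge r_-$ is the largest scale for which $r/r_-$ divides $q$. Neighboring masses are within a factor of two. For every scale $r\ge r_-$, any $r/r_-$ consecutive cells contain a link of scale $r$. The first $N_c$ cells contain at most $2N_cr_-/r$ such links, so their total mass is at most $2N_c|\mathcal R|r_-/\Gamma$. Thus (11) holds with
$$N_c:=\left\lfloor\frac{J_0\Gamma}{2|\mathcal R|r_-}\right\rfloor.$$
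If $N_c=0$, then $J\Gamma/|\mathcal R|\lesssim D$, and Step 2 proves (3). Assume $N_c\ge1$.

*Step 4: bounding the speed of progress.* Let $C(v,s)$ count the cells completed by the level of $v$ after round $s$, with $C(v,s)=0$ for $s\le0$. Trace this level backward for $r=r_v$ rounds, through exchanges and increments, ending at an agent $v'$. Each increment on the path uses a distinct coin drawn in $B_v(r)$ during the window $(s-r,s]$. If $W$ coins in this ball and window are below $\pi(r)$, the path crosses at most $W$ links of scale $r$. Therefore
$$C(v,s)\le C(v',s-r)+(W+1)\,r/r_-.\tag{15}$$

For each scale $r$, divide time into consecutive periods of $r$ rounds. Let $W_{r,q}$ be the maximum, over agents $v$ with $r_v=r$, of the number of coins below $\pi(r)$ drawn in $B_v(r)$ during period $q$. Set it to zero if there is no such agent. By (14), each count is binomial with mean $O(1)$, so its exponential has expectation $O(1)$. Jensen's inequality gives $\mathbb EW_{r,q}\lesssim\log(2n)$.

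Iterate (15) from the output agent $v$ at time $T$. The resulting windows are disjoint and have total length at most $T+D$. Each period of length $r$ meets at most two windows of length $r$. Hence
$$r_-C(v,T)\le T+D+2\sum_{r}r\sum_{q\le\lceil T/r\rceil}W_{r,q},$$
and so $r_-\mathbb EC(v,T)\lesssim|\mathcal R|\log(2n)(T+D)$. Lemma 2 gives $\mathbb EC(v,T)\ge N_c/4$. Step 2 and $|\mathcal R|\le\log_2(2n)$ now prove (3).

*Step 5: tori.* Here $V_v(r)\asymp r^m$ for $r\in\mathcal R$, and we can take the same $r_v=r$ for every agent. Use only links of scale $r$, with $N=\lfloor J_0\Gamma/r\rfloor$.

Partition the torus into boxes with sides in $[r',2r']$, where $r':=\min\{r,n^{1/m}\}$. In one period of $r$ rounds, a backward path starting in a box stays within at most $3^m$ equal or adjacent boxes. Over $Q=\lceil T/r\rceil$ periods there are at most $3^{mQ}$ sequences of starting boxes. For a fixed sequence, (14) shows that the number of accessible coins below $\pi(r)$ is binomial with mean $O(Q)$. By Chernoff's inequality and a union bound, level $N$ is reached with probability at most $e^{O(Q)-N}$. Lemma 2 forces $Q\gtrsim N$. Hence $T+D\gtrsim J\Gamma$, and Step 2 completes the proof. □

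## B CORRECTED ESTIMATION AND SCHEDULING

**Proof of (4).** We follow Lemmas 3 and 4 of Anonymous (2027). Let $g:=\nabla f_i(x)$, and let $E_1,E_2,E_3$ be the errors of the three samples. For real numbers, $\operatorname{med}(s_1,s_2,s_3)^2\le\sum_{j<l}|s_js_l|$. Applying this coordinatewise gives $\|R-g\|^2\le\sum_{j<l}\|E_j\|\|E_l\|$. By independence, $\mathbb E\|R-g\|^2\le3\sigma^2$. Minkowski's inequality then gives $\mathbb E\|U-R\|^p\le9\sigma^p$.

For every vector $z$,
$$\|z-\operatorname{clip}_\kappa z\|\le\kappa^{1-p}\|z\|^p,\qquad\|\operatorname{clip}_\kappa z\|^2\le\kappa^{2-p}\|z\|^p.$$
Since $\mathbb EU=g$, the bias is at most $9\sigma^p\kappa^{1-p}$. The MSE is at most $6\sigma^2+18\sigma^p\kappa^{2-p}$. Substituting $\kappa=\sigma M^{1/p}$ proves (4). □

**Lemma 3** (Resources and parameters)**.** *Algorithm 1 can be run in $O(t)$ rounds, sending $O(t)$ vectors over each edge. The bias of $G_{\bar r}$ is at most $\varepsilon/4$. If $C_p$ is large enough, then $G^\circ$ has variance at most $\eta^2K\varepsilon^2$, and*
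$$\sum_{r>r_0}\eta_r\le\eta,\qquad K^2\ge\frac{8L}{\eta\rho}.\tag{16}$$

*Proof.* Let a block of scale $r$ last $3r$ rounds. Its polls use $r$ rounds to broadcast, $r$ to sample, and $r$ to gather. The leader takes $H$ steps every three rounds if $r_0=1$, and one step every $3r_0$ rounds otherwise. The initial polls take $3\bar r$ further rounds.

Spread each poll's queries evenly over its sampling rounds. Since $\sum_rw_r\le2$, the load on an agent in one round is at most
$$H+2\sum_rh_r/r\le H+2\sum_r(w_rH+1/r)\le9H.$$
All sampling windows are known in advance. By integrality of network flows, this fractional schedule can be made integral. Slowing it by a factor of nine meets the budget $H$. Each poll sends at most two vectors per edge, and there are $O(\sum_rt/r)=O(t)$ polls.

The bias bound follows from (4) and $M_{\bar r}\ge36^{1/a}S$. For active $r\in\mathcal R$, the minimum in (1) equals its second argument. Since $2a\le1$ and $w_r\le1$, (5) gives
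$$\frac{re_r^2}{\varepsilon^2}\le\frac{105\,\Gamma_v(r)}{w_r}=105\,w_r^2\,\Gamma^+.$$
For the top scale, (5) gives $\bar re_{\bar r}^2/\varepsilon^2\lesssim D+S/(nH)$. Together with (6), these bounds show that
$$\sum_{r\ge r_0}\sqrt{r/t}\,(1+e_r/\varepsilon)\lesssim C_p^{-1/2}.$$
This proves the first part of (16). For either choice of $G^\circ$, its variance is at most $Kr_0e_{r_0}^2/t$, so the variance bound also follows.

If $r_0=1$, then $K=Ht\ge C_p\sqrt{L/\rho}$. Otherwise $\Gamma^+\ge\Gamma_v(r_0/2)=(r_0/2)\sqrt{L/\rho}$, so $K=t/r_0\ge\frac12C_p\sqrt{L/\rho}$. □

## C FINITE-TIME CONVERGENCE

### C.1 One proximal call

**Lemma 4** (Proximal guarantee)**.** *For every fixed $u$, Algorithm 1 satisfies*
$$\mathbb E\Phi(y_K)-\Phi(u)\le\frac\nu{32}\|u-x^\circ\|^2+\frac{\varepsilon^2}\nu.$$

*Proof.* Translate so that $x^\circ=0$. All iterates are square integrable, by (4), smoothness, and induction. Put $\phi:=f+\chi$, which is convex and $2L$-smooth, and $\Sigma:=\sum_k\alpha_k\|z_k-u\|^2$. We use $\alpha_k\le1$, $\alpha_k^2/A_k\le2/K$, and $K/2\le A_K\le K$.

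*Step 1: reduction to linear terms.* Since $y_k-x_k=\alpha_k(z_k-z_{k-1})/A_k$, smoothness and convexity give
$$A_k\phi(y_k)\le A_{k-1}\phi(y_{k-1})+\alpha_k\phi(u)+\alpha_k\langle\nabla\phi(x_k),z_k-u\rangle+\frac{2L}K\|z_k-z_{k-1}\|^2.$$
Sum over $k$. Use $A_K\|y_K\|^2\le\sum_k\alpha_k\|z_k\|^2$ and $2\langle z,z-u\rangle=\|z\|^2-\|u\|^2+\|z-u\|^2$. This yields
$$A_K\big(\Phi(y_K)-\Phi(u)\big)+\frac\nu2\Sigma\le\sum_k\alpha_k\langle\nabla\phi(x_k)+\nu z_k,z_k-u\rangle+\frac{2L}K\sum_k\|z_k-z_{k-1}\|^2.\tag{17}$$

Let $\mu_r(x):=\mathbb EG_r(x)$, and define
$$\delta_r(x):=\mu_r(x)-Y_r-\mu_{r/2}(x)+Y_{r/2},\qquad\zeta_k:=G^\circ(x_k)-\mu_{r_0}(x_k).$$
The fields $\delta_r$ telescope. Combining this with the optimality condition for $z_k$ gives
$$\begin{aligned}\alpha_k(\nabla\phi(x_k)+\nu z_k)={}&\big[\beta_0(z_{k-1}-z_k)-\alpha_k\zeta_k\big]+\alpha_k\big[\nabla f(x_k)-\mu_{\bar r}(x_k)\big]\\&+\sum_{r>r_0}\big[\alpha_k\delta_r(x_k)+\beta_r(c_{r,\lceil k/b_r\rceil}-z_k)\big].\end{aligned}$$
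We bound the contribution of each bracket to (17).

*Step 2: fresh noise and remaining bias.* We have $\mathbb E\langle\zeta_k,z_{k-1}-u\rangle=0$ and
$$-\alpha_k\langle\zeta_k,z_k-z_{k-1}\rangle\le\frac{\|\zeta_k\|^2}{\beta_0}+\frac{\beta_0}4\|z_k-z_{k-1}\|^2.$$
Also $2\langle z_{k-1}-z_k,z_k-u\rangle=\|z_{k-1}-u\|^2-\|z_k-u\|^2-\|z_k-z_{k-1}\|^2$. By (16), $2L/K\le\beta_0/4$. Using the variance bound in Lemma 3, the first bracket and the last sum in (17) together contribute, in expectation, at most
$$\tfrac12\eta K\nu\|u\|^2+\eta K\varepsilon^2/\nu.\tag{18}$$
By Young's inequality and the bias bound, the second bracket contributes at most
$$\tfrac\nu4\Sigma+K\varepsilon^2/(16\nu).\tag{19}$$

*Step 3: delayed corrections.* Fix a scale $r$ and a block $q$. Let $j$ be the sampled index, and let $\widehat\delta$ be the vector in parentheses in the update of $c_{r,q+2}$. Given $j$ and the history through block $q$, its mean is $\delta_r(x_j)$. Since $j$ is uniform, the expected contribution of this block equals
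$$b_r\,\mathbb E\big\langle\alpha_j\widehat\delta+\beta_r(c_{r,q}-z_j),\,z_j-u\big\rangle.$$
Now $2\langle c_{r,q}-z_j,z_j-u\rangle\le\|c_{r,q}-u\|^2-\|z_j-u\|^2$, while the update gives
$$\frac2{\beta_r}\langle\alpha_j\widehat\delta,z_j-u\rangle=\|z_j-u\|^2-\|c_{r,q+2}-u\|^2+\frac{\|\alpha_j\widehat\delta\|^2}{\beta_r^2}.$$
So the contribution is at most
$$\frac{b_r\beta_r}2\,\mathbb E\big[\|c_{r,q}-u\|^2-\|c_{r,q+2}-u\|^2\big]+\frac{b_r}{2\beta_r}\mathbb E\|\alpha_j\widehat\delta\|^2.\tag{20}$$
For the last two blocks, the updates of the centers are needed only in this analysis.

The vector $\widehat\delta$ is a sum of four poll errors and one further term. That term is the change, from $0$ to $x_j$, in the difference of the average gradients of the two balls. By Assumption 3, its norm is at most $2\rho\|x_j\|$. Hence
$$\mathbb E\|\alpha_j\widehat\delta\|^2\le10(e_r^2+e_{r/2}^2)+20\rho^2\,\mathbb E\,\alpha_j^2\|x_j\|^2.$$
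The point $x_k$ is a convex combination of $z_0=0,z_1,\dots,z_{k-1}$, in which $z_l$ has weight at most $3\alpha_l/A_k$ for $l\ge1$. Therefore
$$\sum_k\alpha_k^2\|x_k\|^2\le6\sum_l\alpha_l\|z_l\|^2\le12\Sigma+12K\|u\|^2.$$
The definitions of $\beta_r$ and $\eta_r$, together with $\nu\ge\rho$, give
$$b_r\beta_r=K\nu\eta_r,\qquad\frac{e_r^2+e_{r/2}^2}{\beta_r}\le\frac{\eta_r\varepsilon^2}\nu,\qquad\frac{\rho^2}{\beta_r}\le\nu\eta_r.$$
Sum (20) over $q$, telescoping odd and even blocks separately. Scale $r$ contributes at most
$$\eta_r\big[121K\nu\|u\|^2+5K\varepsilon^2/\nu+120\,\nu\,\mathbb E\Sigma\big].\tag{21}$$

*Step 4: conclusion.* Insert (18), (19), and (21) into (17). Since $\sum_r\eta_r\le\eta$ and $120\eta\le1/4$, the terms in $\Sigma$ are absorbed by the left side. Dividing by $A_K\ge K/2$ gives
$$\mathbb E\Phi(y_K)-\Phi(u)\le244\,\eta\,\nu\|u\|^2+(12\eta+\tfrac18)\,\varepsilon^2/\nu.$$
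With $\eta=10^{-4}$, this proves the lemma. □

### C.2 Proof of Theorem 2

We show that RIPPLE with parameter $\varepsilon$ has expected gradient norm at most $39\varepsilon$. Lemma 4 is applied conditionally at the start of each call.

*Step 1: proximal descent.* Let $u^j$ minimize the $\rho$-strongly convex function $\Phi=f+\rho\|\cdot-x^j\|^2$. Then $\Phi(u^j)\le f(x^j)-\frac\rho2\|u^j-x^j\|^2$. Since $f\le\Phi$, Lemma 4 with $\nu=\rho$ gives
$$\mathbb Ef(x^{j+1})\le\mathbb Ef(x^j)-\frac\rho4\mathbb E\|u^j-x^j\|^2+\frac{\varepsilon^2}\rho.$$
Let $\widetilde u_j$ minimize $\Phi_j$, and put $d_j:=\nu_j\mathbb E\|\widetilde x_j-\widetilde u_j\|$. Summing the last display over the $\lceil J\rceil$ calls gives $d_0^2\le4\rho\Delta/J+4\varepsilon^2$. Thus $d_0\le3\varepsilon$.

*Step 2: refinement.* The function $\Phi_j$ is $f$ plus a known quadratic with Hessian $(\rho+\nu_j)I$. It therefore has the form required by Algorithm 1 and is $\nu_j$-strongly convex. Lemma 4 gives
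$$\nu_j\mathbb E\|\widetilde x_{j+1}-\widetilde u_j\|\le\tfrac14d_j+2\varepsilon/\ell.$$
Adding a quadratic centered at $\widetilde x_{j+1}$ cannot move the minimizer farther from that point. Hence $d_{j+1}\le d_j/2+4\varepsilon/\ell$. It follows that
$$\sum_{j=0}^\ell d_j\le2d_0+8\varepsilon,\qquad\nu_j\mathbb E\|\widetilde x_{j+1}-\widetilde x_j\|\le\tfrac54d_j+2\varepsilon/\ell.$$
Differentiating $\Phi_\ell$ and collecting increments gives
$$\nabla f(\widetilde x_\ell)=\nabla\Phi_\ell(\widetilde x_\ell)-\sum_{j<\ell}(\rho+\nu_j)(\widetilde x_{j+1}-\widetilde x_j).$$
Because $\nu_\ell\ge2L$, the function $\Phi_\ell$ is $2\nu_\ell$-smooth. Therefore
$$\mathbb E\|\nabla f(\widetilde x_\ell)\|\le2d_\ell+\tfrac52\sum_{j<\ell}d_j+4\varepsilon\le5d_0+24\varepsilon\le39\varepsilon.$$

*Step 3: resources.* Since $1/a\ge2$, dividing the accuracy by $\ell$ multiplies the right side of (6) by at most $\ell^{1/a}$. A change of leader and the final broadcast each take at most $D$ rounds. By Lemma 3, the total is $O((J+\ell^{1+1/a})t)=O(Jt)$ rounds, with the same order of vectors per edge. Replacing $\varepsilon$ by $\varepsilon/39$ changes only constants. □

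## D PROOF OF COROLLARY 1

On the torus, $V(r):=V_v(r)\asymp r^m$ for $r\in\mathcal R$. Two opposite slabs show that $D_*\asymp D$. Moreover,
$$\Gamma_v(r)\asymp\min\big\{r\sqrt{L/\rho},\ (S/H)^{2a}r^{1-2a(m+1)}\big\}.$$
The exponent $1-2a(m+1)$ vanishes exactly at $p=p_m$. For other $p$, the sum defining $\Gamma^+$ splits into at most two geometric series, so $\Gamma^+\asymp\Gamma$. Theorems 1 and 2 now give (8). When $\Gamma<D$, the last term is covered by $JD_*$.

*The case $p<2$.* Here $\gamma=2a/(1-2a)$. Define
$$t_\star:=\max_{r\in\mathcal R}\ r\min\big\{\sqrt{L/\rho},\ (n/V(r))^\gamma\big\}\ \ge\ D/2.$$
For sufficiency, take $H=\lceil S/(nt_\star)\rceil$. For small $\varepsilon$, we have $\sqrt{L/\rho}\le H\le2S/(nt_\star)$. At each scale, either $r\sqrt{L/\rho}\le t_\star$, or
$$\Gamma_v(r)\le t_\star^{2a}\big(r(n/V(r))^\gamma\big)^{1-2a}\le t_\star.$$
Thus $\Gamma\le t_\star$. By (8), some $T\lesssim Jt_\star$ suffices, and then $nHT\lesssim JS$.

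For necessity, suppose a successful protocol has $nHT\le AJS$, and put $t_0:=T/J$. Then $S/H\ge nt_0/A$. Applying (8) at the scale attaining $t_\star$ gives
$$t_0\gtrsim\Gamma\ge\min\big\{t_\star,\ (t_0/A)^{2a}t_\star^{1-2a}\big\}.$$
Since $2a<1$, we obtain $t_0\ge c(p,m,A)\,t_\star$.

It remains to evaluate $t_\star$, using $r(n/V(r))^\gamma\asymp n^\gamma r^{1-m\gamma}$. If $p<p_m$, then $m\gamma<1$. Both powers of $r$ increase, and $t_\star\asymp D$. If $p>p_m$, the second power decreases, and the maximum is attained up to constants at
$$r\asymp\max\big\{1,\ D(L/\rho)^{-1/(2m\gamma)}\big\}.$$
This gives the second line of (9).

*The case $p=2$.* Put $t_\star:=D\sqrt{L/\rho}$. Then $\Gamma\le t_\star$, and the same choice of $H$ proves sufficiency. For necessity, (8) gives, at every scale,
$$t_0\ge c\min\big\{r\sqrt{L/\rho},\ nt_0/(AV(r))\big\}$$
for some $c=c(m)>0$. If $n>A/c$, choose the largest scale with $V(r)<cn/A$. It satisfies $r\ge c'(m,A)D$. At this scale the second term cannot be the minimum, since that would give $t_0>t_0$. Hence $t_0\ge cc'D\sqrt{L/\rho}$. □
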